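\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Universality for $H$-selfadjoint Wigner matrices]{Universality of the nonreal eigenvalues of $H$-selfadjoint Wigner matrices with many negative squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
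Let $W$ be a real symmetric $N\times N$ Wigner matrix whose entries have all moments. Let $H$ be a bounded, boundedly invertible, real diagonal matrix without isolated entries, e.g. a signature matrix with a positive proportion of each sign. It is shown that, at a fixed distance from the real axis, bounded smooth statistics of the eigenvalues of $HW$ on the scale $N^{-1/2}$ agree up to $O(N^{-c})$ with those obtained for Gaussian $W$. Only two moments are matched, the entries may be discrete, and the interior and the boundary of the nonreal spectrum are covered alike. The proof uses no formula for the Gaussian case, whose limit is not computed.
\end{abstract}

\maketitle

\section*{Introduction}

This paper concerns the nonreal eigenvalues of
$$
X=HW,\qquad H=\diag(h_1,\dots,h_N),
$$
where $W$ is a real symmetric Wigner matrix and $H$ is nonrandom, real and invertible. The matrix $X$ is selfadjoint in the inner product given by $H^{-1}$, so it has at most $2\kappa$ nonreal eigenvalues if $H$ has $\kappa$ negative entries \cite{GLR}. For $H=\diag(d,1,\dots,1)$ with $d<0$ they converge to $\pm\ii d/\sqrt{1-d}$, as shown by Wojtylak \cite{W} and by Pagacz and Wojtylak \cite{PW}. The latter paper ends with the problem of handling several negative squares. Perturbations of finite rank were studied further in \cite{PW2,Rochet}. For $\kappa$ proportional to $N$, Feinberg and Riser \cite{FR1,FR2} found by diagrammatic and numerical methods that a positive fraction of the eigenvalues fills two-dimensional regions, with spacing of order $N^{-1/2}$.

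We ask whether the picture on this scale depends on the law of the entries. With one negative square it does, see Section \ref{S5}. We prove that with many it does not. Fix $\tau\in(0,1)$ and call $H$ \emph{regular} if
\begin{equation}\label{reg}
\tau\le|h_i|\le\tau^{-1},\qquad \#\{j:|h_j-h_i|\le t\}\ge\tau Nt^{2-\tau}
\end{equation}
for all $i$ and $0<t\le1$. Examples are $dI_\kappa\oplus I_{N-\kappa}$ with $\kappa/N$ bounded away from $0$ and $1$, and the quantiles of a density which is bounded below on finitely many compact intervals avoiding zero and vanishes elsewhere. Put
$$
\cD=\{z\in\Comp:|z|\le\tau^{-1},\ |\im z|\ge\tau\}.
$$
Theorem \ref{main} says, in particular, that if $H$ is regular and the entries of $W$ have all moments, then
$$
\Ee f\Big(\sum_{\lambda}\varphi\big(\sqrt N(\lambda-z)\big)\Big),\qquad z\in\cD,
$$
changes by $O(N^{-c})$ when $W$ is replaced by a matrix from the Gaussian orthogonal ensemble (GOE). Here $\lambda$ runs over the eigenvalues of $X$, $\varphi\in C_c^2(\Comp)$, and $f$ is bounded together with its derivatives. Third and fourth moments are arbitrary, and random signs are allowed as entries.

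For matrices with independent entries, local universality was proved by Tao and Vu \cite{TV} when four moments match. This condition was removed at the edge by Cipolloni, Erd\H os and Schr\"oder \cite{CES}, and in the bulk by Maltsev and Osman \cite{MO}, see \cite{DY,Osman} for real entries. The bulk proofs compute the correlation functions of a matrix with a Ginibre component by a partial Schur decomposition. That computation does not apply to $X$, which is similar to the complex symmetric matrix $H^{1/2}WH^{1/2}$. Such matrices form the symmetry class AI$^\dagger$, whose local statistics are numerically different from those of Ginibre matrices \cite{HKKU}. We know of no earlier theorem in this class that needs only two matching moments. The recent results \cite{CKMYZ,Han} on nonselfadjoint polynomials in Wigner matrices concern the global scale.

Our method is to complete the Lindeberg comparison directly. For a local observable $\Phi$ the comparison leaves the average of $\Ee\,\partial_{ij}^4\Phi$, which a priori is of order one. However, a few whole rows can be made Gaussian at a cost of about $N^{-1/2}$, and Gaussian rows can be rotated. If $h_i\approx h_{i'}$ and $h_j\approx h_{j'}$, this gives
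$$
\Ee\,\partial_{ij}^4\Phi\approx3\,\Ee\,\partial_{ij}^2\partial_{i'j'}^2\Phi+6\,\Ee\,\partial_{ij}\partial_{ij'}\partial_{j'i'}\partial_{i'j}\Phi .
$$
After averaging and integration by parts, the right hand side measures the response to perturbations $N^{-1}p(W)$, where $p$ is a polynomial in $W$ and diagonal matrices. The response is negligible, because $u^\top p(W)u$ is small for every approximate eigenvector $u$ with a nonreal eigenvalue.

The ingredients appear below in the opposite order. Section \ref{S1} proves the last assertion for an operator analogue of $W$. Section \ref{S2} transfers it to random matrices and bounds the small singular values. The comparison is Theorem \ref{central} in Section \ref{S3}, and Theorem \ref{main} is deduced from it in Section \ref{S4}. Section \ref{S5} describes the scope of the result.

\section{An operator analogue and its approximate eigenvectors}\label{S1}

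The matrix $H$ is always regular. In this section the positive constants $c,C$ depend only on $\tau$. For a family $(M_i)_{i=1}^N$ of numbers or matrices we write $\av M=N^{-1}\sum_iM_i$, and we identify a diagonal matrix with the family of its entries. Let
$$
A=A(z)=zH^{-1}=\diag(a_1,\dots,a_N).
$$
For $|z|\le2/\tau$ one has
\begin{equation}\label{A1}
|a_i|\le C,\qquad|a_i-a_j|\le C|h_i-h_j|.
\end{equation}
If $H$ is definite, then $X$ has real spectrum and Theorem \ref{main} is trivial. So we assume that $H$ is indefinite. By \eqref{reg} with $t=\tau$, each sign occurs at least $\tau^3N$ times. Hence, for $z\in\cD$,
\begin{equation}\label{A2}
\av{(\im a)^2}-\av{\im a}^2\ge c .
\end{equation}
Given $q\in\Comp$ and $v\ge0$, put
$$
\omega_i=a_i+q,\qquad d_i=(|\omega_i|^2+v^2)^{1/2},\qquad\theta=\av{d^{-2}} .
$$

\begin{lemma}\label{dyson}
Let $|z|\le2/\tau$.
\begin{itemize}
\item[(i)] If $\theta\le5$, then $d_i\ge c$ for all $i$.
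\item[(ii)] There exist $q,v$ with $|q|^2+v^2\le1$ such that
\begin{equation}\label{MDE}
q=-\av{\bar\omega d^{-2}},\qquad\theta\le1,\qquad v\theta=v .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose $d_i\le1$. By \eqref{reg} and \eqref{A1}, at least $\tau Nd_i^{2-\tau}$ indices $j$ satisfy $d_j\le Cd_i$. Thus $5\ge cd_i^{-\tau}$.

(ii) For $\eta>0$ the map
$$
(q,v)\mapsto\Big\langle\frac{(-\bar\omega,\ v+\eta)}{|\omega|^2+(v+\eta)^2}\Big\rangle
$$
sends the half ball $\{v\ge0,\ |q|^2+v^2\le\eta^{-2}\}$ continuously into itself, so it has a fixed point. Let $\theta_\eta$ be the value of $\theta$ at $(q,v+\eta)$. At the fixed point $v=(v+\eta)\theta_\eta$, so $\theta_\eta<1$, and $|q|^2+v^2\le\theta_\eta$ by Jensen's inequality. By (i) we may let $\eta\to0$ along a subsequence.
\end{proof}

For the rest of the section fix $z\in\cD$ and $q,v$ as in (ii), and set
$$
K_i=\matp{\omega_i&-1\\v^2&\bar\omega_i}^{-1}=\frac1{d_i^2}\matp{\bar\omega_i&1\\-v^2&\omega_i}.
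$$

\begin{lemma}\label{gram}
There is $\gamma=\gamma(\tau)\in(0,1/2]$ with the following property. If $S,\Gamma\in\Comp^{2\times2}$ satisfy $S=S^\top$, $0\le\Gamma\le CI$ and $|S_{ab}|^2\le\Gamma_{aa}\Gamma_{bb}$, then
$$
\|S\|\le Cr^{2\gamma},\qquad r:=\|S-\av{KSK^\top}\|+\|\Gamma-\av{K\Gamma K^*}\| .
$$
\end{lemma}

\begin{proof}
We first show that $r=0$ implies $S=0$. We only use that $\av\cdot$ is an average with positive weights, that $d_i>0$ and $\theta\le1$, and that $\im\omega_i$ is not constant.

Let $v>0$. Conjugation by $\diag(v,1)$ turns $K_i$ into $d_i^{-1}U_i$, where
$$
U_i=d_i^{-1}\big(\diag(\bar\omega_i,\omega_i)+vJ\big)\in SU(2),\qquad J=\matp{0&1\\-1&0}.
$$
So $S'=\diag(v,1)S\diag(v,1)$ satisfies $S'=\av{d^{-2}US'U^\top}$. Strict convexity of the Hilbert--Schmidt norm and $\theta\le1$ give $U_iS'U_i^\top=S'$ for all $i$. Since $U_i^\top J=JU_i^{-1}$, the traceless matrix $S'J$ commutes with every $d_iU_i$. Some difference $d_iU_i-d_jU_j$ is diagonal and not scalar, so $S'J$ is diagonal. Then it commutes with $J$ as well, and therefore it vanishes.

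Let $v=0$ and suppose that $\Gamma_{22}>0$. From $\Gamma_{22}=\theta\Gamma_{22}$ we get $\theta=1$. The function $\psi(t)=[1,t]\,\Gamma\,[1,t]^*$ has the form $\psi(t_0)+\Gamma_{22}|t-t_0|^2$. Moreover,
$$
[1,t_0]K_i=\omega_i^{-1}[1,t_i],\qquad t_i=(1+t_0\omega_i)/\bar\omega_i .
$$
Thus $\psi(t_0)$ is a convex combination of the $\psi(t_i)$ with positive weights, and $t_i=t_0$ for all $i$. This reads $t_0(\bar\omega_i-\omega_i)=1$ and makes $\im\omega_i$ constant, a contradiction. Hence $\Gamma_{22}=0$, $S_{12}=S_{22}=0$ and $S_{11}=\av{\omega^{-2}}S_{11}$. Some $\omega_i$ is nonreal, so $\re\av{\omega^{-2}}<\theta\le1$ and $S_{11}=0$.

Now observe that $r$, $\theta$ and the variance \eqref{A2} involve the averages of a fixed number of functions of $\omega$. By Carath\'eodory's theorem, $\av\cdot$ may be replaced by a weighted average over a fixed number of points. The weights, these points, $v$, $S$ and $\Gamma$ range over a compact semialgebraic set depending only on $\tau$. It is defined by $c\le d_i\le C$, $0\le v\le1$, $\theta\le1$, \eqref{A2} and the assumptions of the lemma. On this set $\|S\|$ and $r$ are continuous and semialgebraic, and $\|S\|$ vanishes where $r$ does. The claim is therefore the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}.
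\end{proof}

Let $l_{ij}$ $(i\le j)$ be the creation operators on a full Fock space $\mathcal F$. They are isometries with orthogonal ranges. On $\Comp^N\otimes\mathcal F$ define
$$
\ell=\frac1{\sqrt N}\Big(\sum_{i<j}(e_ie_j^\top+e_je_i^\top)\otimes l_{ij}+\sum_ie_ie_i^\top\otimes l_{ii}\Big),\qquad\sW=\ell+\ell^* .
$$
Writing $D$ for $D\otimes I$, we have
\begin{equation}\label{toep}
\ell^*D\ell=\av DI\qquad\text{for every diagonal }D .
\end{equation}
By $u^\top g$ we denote the bilinear pairing in the canonical basis. The matrix of $\ell$ in this basis is real, so $\ell^\top=\ell^*$. A \emph{word} is an expression
$$
p(W)=D_0WD_1\cdots WD_m,\qquad0\le m\le3,
$$
with nonrandom real diagonal matrices $D_j$ of norm at most one.

\begin{proposition}\label{free}
For $z\in\cD$, every word $p$ and every unit vector $u\in\Comp^N\otimes\mathcal F$,
$$
|u^\top p(\sW)u|\le C\|(\sW-A)u\|^\gamma .
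$$
\end{proposition}

The proof replaces the eigenvalue equation by a first order system, much like the passage to nonbacktracking eigenfunctions in \cite{AS}.

\begin{proof}
Let $e=(\sW-A)u$ and $\eps=\|e\|$. We may assume $\eps\le1$. Put $\Omega=\diag(\omega_i)$, $\Lambda=\diag(d_i^{-2})$ and
$$
g=\Omega u-\ell u=\ell^*u+qu-e,\qquad y=\bar\Omega g+v^2u .
$$
Since $\Lambda y=u-\Lambda\bar\Omega\ell u$, equations \eqref{toep} and \eqref{MDE} give $\ell^*\Lambda y=\ell^*u+qu=g+e$. Applying the unitary matrices $U_i$ of the previous proof to the pair $(g,vu)$, we obtain, for any $v\ge0$,
$$
\|\Lambda^{1/2}y\|^2+v^2\|\Lambda^{1/2}\ell u\|^2=\|g\|^2+v^2 .
$$
The second term on the left equals $v^2\theta=v^2$, so $\|\Lambda^{1/2}y\|=\|g\|$. Consequently
$$
\|\Lambda^{1/2}(y-\ell g)\|^2=\|g\|^2-2\re g^*(g+e)+\theta\|g\|^2\le2\|g\|\eps .
$$
We have shown that $\ell u=\Omega u-g$ and $\ell g=v^2u+\bar\Omega g+O(\sqrt\eps)$. With $\xi_1=u$, $\xi_2=g$ this means
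\begin{equation}\label{system}
\xi_a=\sum_{b=1}^2K_{ab}\,\ell\xi_b+O(\sqrt\eps),
\end{equation}
where $K_{ab}$ is the diagonal matrix of the $(a,b)$ entries of the $K_i$.

Let $S_{ab}=\xi_a^\top\xi_b$ and $\Gamma_{ab}=\xi_b^*\xi_a$. For bounded diagonal $D$, \eqref{system} and \eqref{toep} yield
\begin{equation}\label{rules}
\ell^*D\xi_a=\sum_b\av{DK_{ab}}\xi_b+O(\sqrt\eps),\qquad\xi_a^\top D\xi_b=\av{DKSK^\top}_{ab}+O(\sqrt\eps),
\end{equation}
and likewise $\Gamma=\av{K\Gamma K^*}+O(\sqrt\eps)$. By Lemma \ref{gram}, $\|S\|\le C\eps^\gamma$.

Finally, expand $p(\ell+\ell^*)$ and apply \eqref{toep} until, in each term, all factors $\ell$ stand to the left of all factors $\ell^*$. The first rule in \eqref{rules} removes the factors $\ell^*$ one by one, and after transposition it removes the factors $\ell$. By the second rule, what remains of $u^\top p(\sW)u$ is $O(\|S\|+\sqrt\eps)$.
\end{proof}

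\section{Wigner matrices with many negative squares}\label{S2}

Let $\cW$ be the class of real symmetric matrices $W=[w_{ij}]=N^{-1/2}[x_{ij}]$ in which the $x_{ij}$ $(i\le j)$ are independent and
\begin{equation}\label{moments}
\Ee x_{ij}=0,\qquad\Ee x_{ij}^2=1\ \ (i\ne j),\qquad\Ee|x_{ij}|^m\le r_m\ \ (m\ge1).
\end{equation}
The constants $r_m$ are fixed and large enough for the GOE to belong to $\cW$. We call $W\in\cW$ a \emph{Wigner matrix} if its off-diagonal entries have a common law, and so do its diagonal entries.

An event holds \emph{with high probability} if its complement has probability $O(N^{-D})$ for every $D$. As in \cite{BK}, $\xi\prec\zeta$ means that for every $\delta>0$ one has $|\xi|\le N^\delta\zeta$ with high probability. All such bounds are uniform in $W\in\cW$, in $H$ and in nonrandom parameters. We use the standard facts that $\|W\|\le3$ with high probability and that
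\begin{equation}\label{LDE}
x^\top Mx-\tr M\prec\|M\|_2
\end{equation}
if $x$ consists of distinct off-diagonal $x_{ij}$ and $M$ is independent of $x$, see \cite{BK}. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

Put $Y=Y(z)=W-A(z)$, so that $X-z=HY$. As $Y$ is complex symmetric, there is an orthonormal basis $(u_\alpha)$ with
$$
Yu_\alpha=s_\alpha\bar u_\alpha,\qquad0\le s_1\le\dots\le s_N .
$$
For a matrix $E$ and $\eta>0$ let
$$
\widehat E=\matp{0&E\\E^*&0},\qquad G=(\widehat Y-\ii\eta)^{-1}.
$$
We regard $G$ as an $N\times N$ array of $2\times2$ blocks $G_{ij}$.

\begin{lemma}\label{apriori}
Simultaneously for all $i$, $|z|\le2/\tau$ and $t>0$,
\begin{equation}\label{deloc}
\sum_{\alpha:\,s_\alpha\le t}|u_\alpha(i)|^2\prec t+\frac1N,\qquad\sum_\alpha\frac{|u_\alpha(i)|^2}{s_\alpha+t}\prec1+\frac1{Nt}.
\end{equation}
\end{lemma}

\begin{proof}
The average of the blocks $G_{ii}$ has the form
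$$
\matp{\ii v&\bar q\\q&\ii v},\qquad v=\frac1N\sum_\alpha\frac\eta{s_\alpha^2+\eta^2},
$$
where now $q$ and $v$ are random. Let $\tilde v=v+\eta$ and $d_i^2=|a_i+q|^2+\tilde v^2$. Deleting the index $i$ changes $G$ by a matrix of rank at most two and norm at most $2/\eta$. Also $\|G\|_2^2=2Nv/\eta$. So the Schur complement formula and \eqref{LDE} give
$$
-G_{ii}^{-1}=\matp{\ii\tilde v&a_i+q\\\overline{a_i+q}&\ii\tilde v}+\mathcal E_i,\qquad\|\mathcal E_i\|\prec\frac1{\sqrt N}+\sqrt{\frac v{N\eta}}+\frac1{N\eta}.
$$
By a net argument this holds simultaneously for all $i$, $z$ and $\eta\in[N^{-2},1]$.

Fix $\delta\in(0,1)$ and suppose that $N\eta\tilde v\ge N^\delta$. Each of the three error terms is then at most $N^{-\delta/2}\tilde v$, so we may assume $\|\mathcal E_i\|\le\tilde v/2$. The explicit matrix above is $d_i$ times a unitary matrix, and its imaginary part is $\tilde vI$. Since $\im G_{ii}=G_{ii}\im(-G_{ii}^{-1})G_{ii}^*$, it follows that
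$$
\tfrac29\,\tilde vd_i^{-2}I\le\im G_{ii}\le6\,\tilde vd_i^{-2}I .
$$
Averaging the lower bound gives $\av{d^{-2}}\le9/2$. By Lemma \ref{dyson}(i), $d_i\ge c$, and hence $\|\im G_{ii}\|\le C\min(1,\tilde v)$. In particular $v\le C$ and
\begin{equation}\label{mass}
\sum_{s_\alpha\le\eta}|u_\alpha(i)|^2\le2\eta\|\im G_{ii}\|\le C\min(\eta,\eta\tilde v).
\end{equation}

The function $\eta\mapsto N\eta\tilde v$ is continuous, increasing, and at least $N$ at $\eta=1$. Let $\eta_*$ be the first point of $[N^{-2},1]$ where it is at least $N^\delta$. As $v\le C$ there, $\eta_*>N^{-2}$, so the value at $\eta_*$ is exactly $N^\delta$. For $\eta_*\le t\le1$ use \eqref{mass} with $\eta=t$, and for $t<\eta_*$ use it with $\eta=\eta_*$. This proves the first bound, which is trivial for $t>1$. The second follows by dyadic summation over $\max(t,1/N)\le s_\alpha\le1$.
\end{proof}

The next result says that the left and right singular vectors $\bar u_\alpha$ and $u_\alpha$ with small $s_\alpha$ are almost orthogonal, even with a word between them. For matrices with independent entries, estimates of this kind were derived from local laws in \cite{CEHS}. Put
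$$
\|u\|_z^2=\|u\|^2+N^{1/10}\|Y(z)u\|^2,\qquad\beta=\gamma/21 .
$$

\begin{proposition}\label{ETH}
Let $z\in\cD$ and let $p$ be a word. With high probability,
$$
|u^\top p(W)u|\le N^{-\beta}\|u\|_z^2\qquad\text{for all }u\in\Comp^N.
$$
\end{proposition}

\begin{proof}
We use the sharp concentration theorem of Brailovskaya and van Handel \cite[Section 2]{BvH}, which builds on \cite{BBvH}. Let $Z=Z_0+\sum_eZ_e$ be an $n\times n$ matrix with selfadjoint summands, where $Z_0$ is nonrandom and the $Z_e$ are independent, centered and of norm at most $R$. Let $\sigma^2=\|\Ee(Z-Z_0)^2\|$ and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-2ne^{-t}$, the spectrum of $Z$ lies within
$$
C\big(\mathsf v^{1/2}\sigma^{1/2}(\log n)^{3/4}+\mathsf vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)
$$
of the spectrum of the matrix valued semicircular element with the same mean and covariance.

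Changing $W$ by a matrix of norm $\prec N^{-1/2}$, which is harmless below, we may assume that $\Ee x_{ii}^2=1$ and $|x_{ij}|\le N^{1/100}$. Take $Z=Z_0+T\otimes W$ with $T$ of bounded size and norm. Then $\sigma\le C$, $\mathsf v\le CN^{-1/2}$ and $R\le CN^{-0.49}$. So, with high probability, the spectrum of $Z$ lies within $N^{-0.16}$ of that of $Z_0+T\otimes\sW$.

Let $t=N^{-1/20}$. By Proposition \ref{free},
$$
Ct^\gamma\big(t^2\|u\|^2+\|(\sW-A)u\|^2\big)-t^2\re u^\top p(\sW)u\ge0
$$
for all $u$. As a quadratic form in $(\re u,\im u)$, the left hand side is given by an operator $Q(\sW)\ge0$. Here $Q$ is a selfadjoint polynomial, with bounded real $2\times2$ coefficients, in $\sW$ and bounded real diagonal matrices.

The selfadjoint linearization \cite{Anderson} provides pencils $\mathcal L_\mu(W)=Z_0(\mu)+T\otimes W$ of the above form having $Q(W)-\mu$ as a Schur complement. The inverse of the complementary block is again a polynomial. Hence, for $\|W\|\le3$ and bounded real $\mu$,
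$$
\|(Q(W)-\mu)^{-1}\|\le\|\mathcal L_\mu(W)^{-1}\|\le C\big(1+\|(Q(W)-\mu)^{-1}\|\big),
$$
and the same holds for $\sW$. If $-C\le\mu\le-N^{-1/7}$, the spectrum of $\mathcal L_\mu(\sW)$ is thus at distance at least $cN^{-1/7}$ from zero. Therefore $\|(Q(W)-\mu)^{-1}\|\le CN^{1/7}$ with high probability. A union bound over an $N^{-1}$-net of such $\mu$ shows that $Q(W)\ge-2N^{-1/7}$. Dividing by $t^2$ we get
$$
\re u^\top p(W)u\le CN^{-\gamma/20}\|u\|_z^2+2N^{-3/70}\|u\|^2 .
$$
It remains to multiply $u$ by a suitable phase.
\end{proof}

\begin{lemma}\label{small}
For almost every $z$ with $|z|\le2/\tau$, uniformly in $z$ and $t\in(0,1]$,
$$
\Pp(s_1\le t/N)\prec t^{1/2}+N^{-1/16},\qquad\Pp(s_1\le N^{-3})\prec N^{-1/2}.
$$
\end{lemma}

\begin{proof}
We reduce the problem to a quadratic form, as in \cite{Ver}. For almost every $z$, the matrix $Y$ and its principal submatrices are almost surely invertible. For an index $i$, let $R$ be the inverse of $Y$ with the $i$-th row and column deleted. Let $w=N^{-1/2}x$ be the $i$-th column of $W$ without $w_{ii}$. Then
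\begin{equation}\label{schur}
\frac1{(Y^{-1})_{ii}}=Y_{ii}-w^\top Rw,\qquad\|Y^{-1}e_i\|=|(Y^{-1})_{ii}|\sqrt{1+\|Rw\|^2}.
\end{equation}

Fix a small $\delta>0$ and suppose that $s_1\le t/N$. In this paragraph we work on an event of high probability. By \eqref{deloc}, $|u_1(i)|^2\le N^{\delta-1}$ for all $i$. So at least $N^{1-\delta}/2$ indices satisfy $|u_1(i)|\ge1/(2\sqrt N)$. Let $i$ be one of them. From $Y^{-1}=\sum s_\alpha^{-1}u_\alpha u_\alpha^\top$ and \eqref{deloc} we get
$$
\|Y^{-1}e_i\|\ge\frac1{2\sqrt Ns_1},\qquad|(Y^{-1})_{ii}|\prec\frac1{Ns_1}.
$$
Hence $\|Rw\|\ge N^{1/2-\delta}$. As $\|Rw\|\prec N^{-1/2}\|R\|_2$ by \eqref{LDE}, we have $\|R\|_2\ge N^{1-2\delta}$. Lemma \ref{apriori} applies to the submatrix, with $\tau/2$ in place of $\tau$, and gives $|R_{jk}|\prec1+\|R\|/N$. Together with \eqref{schur} this shows that
\begin{equation}\label{flat}
\max_{j,k}|R_{jk}|\le N^{3\delta-1}\|R\|_2,\qquad|x^\top Rx-NY_{ii}|\le N^{2\delta}t\|R\|_2 .
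\end{equation}

By Markov's inequality, $\Pp(s_1\le t/N)$ is at most $2N^\delta$ times the maximum over $i$ of the probability of \eqref{flat}, plus $O(N^{-1})$. Condition on $Y_{ii}$ and on an $R$ satisfying the first inequality in \eqref{flat}. Let $M$ be the real or the imaginary part of $R/\|R\|_2$, chosen so that $\sum_{j\ne k}M_{jk}^2\ge1/4$. We have to bound the probability that $x^\top Mx$ lies in a given interval of length $2N^{2\delta}t$.

Consider a multilinear quadratic form of variance one in independent standardized variables with bounded third moments. Suppose that the squares of the coefficients involving any one variable sum to at most $\iota$. By \cite[Theorem 2.1]{MOO} and \cite{CW}, the form lies in an interval of length $l$ with probability $O(l^{1/2}+\iota^{1/16})$. For the off-diagonal part of $x^\top Mx$ we have $\iota\le CN^{6\delta-1}$, while $\sum M_{jj}(x_j^2-1)\prec N^{3\delta-1/2}$. As $\delta$ is arbitrary, the first estimate follows.

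For the second take $t=N^{-2}$. At least $cN^{2-6\delta}$ pairs $j\ne k$ satisfy $|M_{jk}|\ge1/(4N)$, and among them there are $cN^{1-6\delta}$ disjoint pairs. Represent $x_j$ as $\frac12(x_j'+x_j'')+\frac12\xi_j(x_j'-x_j'')$, with independent copies $x_j',x_j''$ and independent random signs $\xi_j$. By \eqref{moments}, $\Pp(|x_j'-x_j''|\ge1)\ge c$. Given $x',x''$, the form $x^\top Mx$ is a multilinear quadratic polynomial in the signs. With high probability it contains $n\ge cN^{1-6\delta}$ disjoint monomials $\xi_j\xi_k$ with coefficients of modulus at least $1/(8N)$. By the theorem of Meka, Nguyen and Vu \cite[Theorem 1.6]{MNV}, such a polynomial lies in an interval of length $1/(8N)$ with probability at most $n^{-1/2}\exp(C(\log\log n)^2)$.
\end{proof}

\section{Comparison of the regularized determinants}\label{S3}

Let $\eps>0$ be small compared with $\beta$, and put
$$
\eta=N^{-1-\eps},\qquad\nu=N^{-\beta/9}\le N^{-3\eps}.
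$$
Fix real functions $\varphi_1,\dots,\varphi_k\in C^2$ supported in the unit disc, and a smooth function $f:\Real^k\to\Real$ which is bounded together with each of its derivatives. For $z_j\in\cD$ and $0<\rho_j\le N^{-1/2+\eps}$ define
$$
L_\eta(z)=\frac12\sum_\alpha\log(s_\alpha^2+\eta^2),\qquad T_j^\eta=\frac1{2\pi}\int_\Comp\Delta\varphi_j(\zeta)\,L_\eta(z_j+\rho_j\zeta)\,d^2\zeta,
$$
$$
\Phi(W)=f(T_1^\eta,\dots,T_k^\eta).
$$
Note that
\begin{equation}\label{inv}
\Phi(OWO^\top)=\Phi(W)\qquad\text{if $O$ is orthogonal and commutes with $H$.}
\end{equation}
Let $\nabla_E$ be the derivative in the direction $E$, and let $\partial_{ij}=\nabla_{e_ie_j^\top+e_je_i^\top}$, also for $i=j$. The letter $\Psi$ stands for $\partial_{i_1j_1}\cdots\partial_{i_mj_m}\Phi$ with $0\le m\le9$. We write $O_*(x)$ for a quantity bounded by $CN^{C_1\eps}x$, where $C_1$ is an absolute constant and $C$ does not depend on $N$.

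\begin{lemma}\label{deriv}
For $W\in\cW$ and a word $p$, the following hold with high probability.
\begin{itemize}
\item[(i)] $\Psi(W+E)=O_*(1)$ for all real symmetric $E$ with at most six nonzero entries, each bounded by $N^{-3\eps}$. Changing two entries of $H$ by at most $\nu$ changes $\Psi(W)$ by $O_*(\nu)$.
\item[(ii)] $\sum_{i,j}E_{ij}\,\partial_{ij}\Phi(W)=O_*(N\|E\|)$ for all real matrices $E$.
\item[(iii)] $\sum_{i,j}p(W)_{ij}\,\partial_{ij}\Psi(W)=O_*(N^{1-\beta})$.
\item[(iv)] The gradient of $z\mapsto L_\eta(z)$ varies by $O_*(N^{1-\beta})$ on each disc $|z-z_j|\le N^{-2/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $L_\eta=\frac12\log|\det(\widehat Y-\ii\eta)|$, the derivative $\nabla_{E_1}\cdots\nabla_{E_m}L_\eta$ is a linear combination of the numbers $\re\tr(G\widehat E_{\pi(1)}\cdots G\widehat E_{\pi(m)})$, with $\pi$ a permutation. By \eqref{deloc} and the Cauchy--Schwarz inequality, $\|G_{ij}\|\le N^{2\eps}$ for all $i,j,z$. By the resolvent expansion this persists, up to a factor two, when boundedly many entries of $Y$ are changed by $O(N^{-3\eps})$. Both parts of (i) follow from the chain rule.

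Next, for complex symmetric $E$,
\begin{equation}\label{first}
\nabla_EL_\eta=\sum_\alpha\frac{s_\alpha}{s_\alpha^2+\eta^2}\re u_\alpha^\top Eu_\alpha,\qquad\sum_\alpha\frac{s_\alpha}{s_\alpha^2+\eta^2}=O_*(N),
\end{equation}
the last bound coming from \eqref{deloc}. This gives (ii).

Let $E=p(W)+p(W)^\top$ and $|z-z_j|\le N^{-2/5}$. The norms $\|\cdot\|_z$ and $\|\cdot\|_{z_j}$ are comparable, so Proposition \ref{ETH} and polarization give
\begin{equation}\label{bil}
|u^\top Eu'|\le CN^{-\beta}\|u\|_z\|u'\|_z .
\end{equation}
Compare \eqref{first} with the same formula for $\eta_1=N^{-1/10}$. If $s_\alpha\le N^{-1/20}$, then $|u_\alpha^\top Eu_\alpha|\le CN^{-\beta}$. Otherwise the two weights differ by a factor $1+O(N^{-1/10})$. Hence $\nabla_EL_\eta-\nabla_EL_{\eta_1}=O_*(N^{1-\beta})$. Furthermore, $\nabla_EL_{\eta_1}$ is Lipschitz in $z$ with constant $CN\eta_1^{-2}=CN^{6/5}$. Therefore
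\begin{equation}\label{osc}
\nabla_EL_\eta(z)-\nabla_EL_\eta(z_j)=O_*(N^{1-\beta}).
\end{equation}
The same argument applies to $\ii E$, and the word $p=\tau H^{-1}$ yields (iv). As $\int\Delta\varphi_j=0$, \eqref{osc} also gives $\nabla_ET_j^\eta=O_*(N^{1-\beta})$.

A column $(y',y)$ of $G$ or $G^*$ has squared norm at most $\max_i\|G_{ii}\|/\eta=O_*(N)$. Since $\|\widehat YG\|\le1$, it satisfies $\|Yy\|\le1$ and $\|Y\bar y'\|\le1$. By \eqref{bil}, all entries of $G\widehat EG$ are $O_*(N^{1-\beta})$. So the trace formula shows that $\nabla_E\partial_{i_1j_1}\cdots\partial_{i_mj_m}T_j^\eta=O_*(N^{1-\beta})$ for $m\ge1$ too. The sum in (iii) is $\nabla_E\Psi$, and each term of its expansion by the chain rule contains one factor of this kind.
\end{proof}

All derivatives $\Psi$ are surely bounded by a power of $N$. Thus the exceptional events in Lemma \ref{deriv} can be neglected in expectations, including those of Taylor remainders.

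\begin{theorem}\label{central}
For any two Wigner matrices $W$ and $W'$,
$$
\Ee\Phi(W)-\Ee\Phi(W')=O_*(\nu).
$$
\end{theorem}

\begin{proof}
In the first four steps $W$ is an arbitrary element of $\cW$.

\textit{Step 1. Replacing entries and rows.} Let $W,\widetilde W\in\cW$ differ only in the law of one off-diagonal entry $x_e$, with moments $\mu_m$ and $\tilde\mu_m$. Taylor's formula at $w_e=0$ gives, for $n=2,3,4$,
\begin{equation}\label{swap}
\Ee\Psi(W)-\Ee\Psi(\widetilde W)=\sum_{m=3}^n\frac{\mu_m-\tilde\mu_m}{m!\,N^{m/2}}\,\Ee\,\partial_e^m\Psi+O_*(N^{-(n+1)/2}).
\end{equation}
The derivatives are at first evaluated at $w_e=0$. Inserting an independent centered $w_e$ changes their expectations by $O_*(N^{-1})$, so any law obeying \eqref{moments} may be used for that entry. For a diagonal entry one obtains in the same way
\begin{equation}\label{swapd}
\Ee\Psi(W)-\Ee\Psi(\widetilde W)=\frac{\mu_2-\tilde\mu_2}{8N}\,\Ee\,\partial_{ii}^2\Psi+O_*(N^{-3/2}).
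\end{equation}
No application below involves more than nine derivatives of $\Phi$.

For a set $I$ of at most four indices, let $W^I$ be $W$ with the rows and columns in $I$ replaced by those of an independent GOE matrix. This takes $O(N)$ off-diagonal and $O(1)$ diagonal replacements. By \eqref{swap} with $n=2$ and \eqref{swapd},
\begin{equation}\label{rows}
\Ee\Psi(W)=\Ee\Psi(W^I)+O_*(N^{-1/2}).
\end{equation}
The law of $W^I$ is invariant under conjugation by orthogonal maps of the coordinates in $I$.

We also need integration by parts. For $m\le3$ distinct off-diagonal positions,
\begin{equation}\label{ibp}
N^m\,\Ee\,w_{e_1}\cdots w_{e_m}\Psi=\Ee\,\partial_{e_1}\cdots\partial_{e_m}\Psi+O_*(N^{-1/2}).
\end{equation}
Indeed, as the entries are centered, $\Psi$ on the left may be replaced by its $m$-fold difference between the values $w_{e_r}$ and $0$. This difference is $w_{e_1}\cdots w_{e_m}$ times an average of $\partial_{e_1}\cdots\partial_{e_m}\Psi$. The average is within $O_*(N^{-1/2})$ of the value at $w_{e_1}=\dots=w_{e_m}=0$, which is independent of these entries. The same argument shows that $N\,\Ee\,w_{ii}\Psi=O_*(1)$.

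\textit{Step 2. Third derivatives.} We claim that
\begin{equation}\label{third}
\Ee\,\partial_{ij}^3\Phi=O_*(N^{-1}),\qquad i\ne j .
\end{equation}
Suppose an index $j$ occurs an odd number of times in $\Psi$. By \eqref{inv}, changing the sign of the $j$-th coordinate changes the sign of $\Psi$. So $\Ee\Psi(W^{\{j\}})=0$, and $\Ee\Psi(W)=O_*(N^{-1/2})$ by \eqref{rows}.

Now let $\Psi=\partial_{ij}^3\Phi$ and make the entries $w_{il}$, $l\ne i$, Gaussian one at a time. At the end the expectation vanishes, by the sign change at $i$. For $l\ne j$ the index $j$ occurs three times in $\partial_{il}^3\Psi$, so by \eqref{swap} with $n=3$ the replacement costs $O_*(N^{-2})$. For $l=j$ it costs $O_*(N^{-3/2})$. This proves \eqref{third}.

\textit{Step 3. Rotations.} Let $I=\{i,i',j,j'\}$ consist of four distinct indices with $|h_i-h_{i'}|\le\nu$ and $|h_j-h_{j'}|\le\nu$. Then
\begin{align}
\Ee\,\partial_{ij}^4\Phi&=3\,\Ee\,\partial_{ij}^2\partial_{i'j'}^2\Phi+6\,\Ee\,\partial_{ij}\partial_{ij'}\partial_{j'i'}\partial_{i'j}\Phi+O_*(\nu),\label{rot4}\\
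\Ee\,\partial_{ii}^2\Phi&=\Ee\,\partial_{ii}\partial_{i'i'}\Phi+2\,\Ee\,\partial_{ii'}^2\Phi+O_*(\nu).\label{rot2}
\end{align}
To see this, note that by \eqref{rows} and Lemma \ref{deriv}(i) we may replace $W$ by $W^I$, $h_{i'}$ by $h_i$ and $h_{j'}$ by $h_j$. By \eqref{inv}, the function $E\mapsto\Ee\Phi(W^I+E)$ is then invariant under $O(2)\times O(2)$ acting on the coordinates $(i,i')$ and $(j,j')$.

Restrict it to symmetric matrices $E$ determined by a block $Z\in\Real^{2\times2}$ in rows $i,i'$ and columns $j,j'$. By the singular value decomposition, its Taylor term of degree four is $a\|Z\|_2^4+b(\det Z)^2$ for some $a,b$. The three expectations in \eqref{rot4} equal $24a$, $8a+4b$ and $-2b$, which proves \eqref{rot4}. For $E$ supported in rows and columns $i,i'$, the Taylor term of degree two is $a(\tr E)^2+b\tr E^2$, with other $a,b$. The expectations in \eqref{rot2} equal $8a+8b$, $8a$ and $4b$, which proves \eqref{rot2}.

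\textit{Step 4. Averaging.} We claim that
\begin{equation}\label{fourth}
\frac1{N^2}\sum_{i\ne j}\Ee\,\partial_{ij}^4\Phi=O_*(\nu),\qquad\frac1N\sum_i\Ee\,\partial_{ii}^2\Phi=O_*(\nu).
\end{equation}
Split the indices into $O(1/\nu)$ classes, in each of which the $h_i$ differ by at most $\nu$. Classes with fewer than $\nu^2N$ elements contain $O(\nu N)$ indices in total and contribute $O_*(\nu)$. Let $U,V$ be two of the other classes, possibly equal, with coordinate projections $P_U,P_V$. It suffices to bound the averages of the right hand sides of \eqref{rot4} and \eqref{rot2} over $i,i'\in U$ and $j,j'\in V$. Tuples with a repeated index form a fraction $O(\nu^{-2}N^{-1})$, so terms of size $O_*(1)$ belonging to them can be added or removed freely.

Let $\Psi$ be $\Phi$ or $\partial_{ij}^2\Phi$. By \eqref{ibp} and Lemma \ref{deriv}(iii), the average of $\Ee\,\partial_{i'j'}^2\Psi$ over $i'\in U$, $j'\in V$ equals
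$$
\frac N{|U||V|}\,\Ee\sum_{i',j'}(P_UWP_V)_{i'j'}\,\partial_{i'j'}\Psi+O_*(N^{-1/2})=O_*(\nu^{-4}N^{-\beta}).
$$
This handles the first term of \eqref{rot4} and, with $V=U$, the second term of \eqref{rot2}. The first term of \eqref{rot2} has average $O_*(\nu^{-2}N^{-\beta})$, by Lemma \ref{deriv}(iii) with $p=P_U$ and $\Psi=\partial_{ii}\Phi$.

For the remaining term we sum over the tuples whose indices are distinct, except that $i=j$ is allowed. The positions $ij'$, $j'i'$, $i'j$ are then distinct and off-diagonal. By \eqref{ibp} the average equals
\begin{equation}\label{cycle}
\frac{N^3}{|U|^2|V|^2}\,\Ee\sum_{i,j}F_{ij}\,\partial_{ij}\Phi+O_*(N^{-1/2}),\qquad F_{ij}=\sum_{i'\ne i,\ j'\ne j}B_{ij'}B_{i'j'}B_{i'j},
\end{equation}
where $B$ is $P_UWP_V$ with its diagonal removed. By inclusion and exclusion,
$$
F=BB^\top B-D_1B-BD_2+[B_{ij}^3],
$$
where $D_1$ and $D_2$ are the diagonal parts of $BB^\top$ and $B^\top B$. Up to errors of norm $\prec N^{-1/2}$ we have $D_1=\frac{|V|}NP_U$ and $D_2=\frac{|U|}NP_V$ by \eqref{LDE}. The matrix $[B_{ij}^3]$ and the diagonal of $W$ are errors of the same size. Thus
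$$
\Big\|F-P_UWP_VWP_UWP_V+\frac{|U|+|V|}NP_UWP_V\Big\|\prec N^{-1/2}.
$$
By Lemma \ref{deriv}(ii) and (iii), the expression \eqref{cycle} is $O_*(\nu^{-8}N^{-\beta})=O_*(\nu)$. This proves \eqref{fourth}.

\textit{Step 5. Interpolation.} Following \cite{KY}, let $W_t\in\cW$ have independent entries, each distributed as in $W$ with probability $t$ and as in $W'$ otherwise. Then $\frac d{dt}\Ee\Phi(W_t)$ is the sum over all positions of the differences \eqref{swap}, with $n=4$, and \eqref{swapd}. The derivatives may be evaluated at $W_t$. The differences of moments are the same for all off-diagonal positions, and for all diagonal ones. By \eqref{third} and \eqref{fourth} the sum is $O_*(N^{-1/2}+\nu)$. Integration over $t\in[0,1]$ completes the proof.
\end{proof}

\section{Universality of the nonreal eigenvalues}\label{S4}

It remains to remove the regularization. Eigenvalues are counted with algebraic multiplicity.

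\begin{theorem}\label{main}
For every $\tau\in(0,1)$ there is $c>0$ such that the following holds. Let $W$ and $W'$ be real Wigner matrices satisfying \eqref{moments}, and let $H$ be a real diagonal matrix satisfying \eqref{reg}.
\begin{itemize}
\item[(i)] Let $\varphi_1,\dots,\varphi_k\in C_c^2(\Comp)$ be real, and let $f\in C^\infty(\Real^k)$ be bounded together with each of its derivatives. For $z_j\in\cD$ and $0<\rho_j\le N^{-1/2+c}$ put
$$
T_j(W)=\sum_{\lambda\in\sigma(HW)}\varphi_j\Big(\frac{\lambda-z_j}{\rho_j}\Big).
$$
Then
$$
\big|\Ee f\big(T_1(W),\dots,T_k(W)\big)-\Ee f\big(T_1(W'),\dots,T_k(W')\big)\big|\le CN^{-c},
$$
where $C$ depends only on $\tau$, $(r_m)$, $f$ and the $\varphi_j$.
\item[(ii)] Let $z_N\in\cD$. If the point process $\sum_{\lambda\in\sigma(HW)}\delta_{\sqrt N(\lambda-z_N)}$ converges in distribution along a sequence of dimensions, then the process defined by $W'$ converges along that sequence to the same limit.
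\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $\eps=\eps(\tau)$ so small that every quantity $O_*(\nu)$ is $O(N^{-\eps})$, and let $c=\eps/10$. After a dilation we may assume that the $\varphi_j$ are supported in the unit disc and $\rho_j\le N^{-1/2+\eps}$. The function $L_0(z)=\log|\det Y(z)|$ differs from $\log|\det(X-z)|$ by a constant, so Girko's formula gives $T_j=T_j^0$. Let $\mathbb B$ be the disc $|z-z_j|<\rho_j$ and
$$
\Theta=L_\eta-L_0=\frac12\sum_\alpha\log\Big(1+\frac{\eta^2}{s_\alpha^2}\Big)\ge0 .
$$
In view of Theorem \ref{central}, it is enough to show that
\begin{equation}\label{goal}
\frac1{|\mathbb B|}\int_{\mathbb B}\Theta\le CN^{-c}\qquad\text{with probability }1-O(N^{-c}).
\end{equation}

Consider the random sets
$$
\mathbb B_1=\{z\in\mathbb B:s_1\le N^{-1-\eps/2}\},\qquad\mathbb B_2=\{z\in\mathbb B:s_1\le N^{-3}\}.
$$
By Lemma \ref{small}, Fubini's theorem and Markov's inequality, with probability $1-O(N^{-c})$,
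\begin{equation}\label{areas}
|\mathbb B_1|\le N^{-\eps/8}|\mathbb B|,\qquad|\mathbb B_2|\le N^{-1/2+\eps}|\mathbb B| .
\end{equation}
Summing \eqref{deloc} over $i$ gives $\#\{\alpha:s_\alpha\le t\}\prec1+Nt$. By dyadic summation, $\Theta\prec\eta^2(s_1^{-2}+Ns_1^{-1})\le2N^{-\eps}$ outside $\mathbb B_1$. Outside $\mathbb B_2$ each $s_\alpha\le1/N$ contributes $O(\log N)$, and hence $\Theta\prec1$. So $\mathbb B\setminus\mathbb B_2$ contributes $\prec N^{-\eps/8}$ to \eqref{goal}.

On $\mathbb B_2$ we use potential theory. By Lemma \ref{deriv}(iv) there are an affine function $a$ and a number $1\le b=O_*(N^{1/2-\beta})$ such that $|L_\eta-a|\le b$ for $|z-z_j|\le4\rho_j$. The function $\psi=a+b-L_0$ is superharmonic, and on that disc
$$
0\le\Theta\le\psi\le\Theta+2b .
$$
Since $\mathbb B_1\ne\mathbb B$, we have $\inf_{\mathbb B}\psi\le3b$. In the plane the weak Harnack inequality \cite[Theorem 8.18]{GT} holds with every finite exponent $m$. Applied to $\min(\psi,n)$ with $n\to\infty$, it gives
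$$
\Big(\frac1{|\mathbb B|}\int_{\mathbb B}\psi^m\Big)^{1/m}\le C_m\inf_{\mathbb B}\psi\le3C_mb .
$$
Take $m=1/\eps$. By H\"older's inequality and \eqref{areas},
$$
\frac1{|\mathbb B|}\int_{\mathbb B_2}\Theta\le3C_mb\,N^{(-1/2+\eps)(1-\eps)}=O_*(N^{-\beta}).
$$
This proves \eqref{goal}.

(ii) Apply (i) with $k=1$, a smooth $\varphi_1\ge0$ and $f(x)=e^{-x}$ for $x\ge0$. The Laplace functionals of the two processes differ by $o(1)$, and these functionals determine convergence in distribution.
\end{proof}

\section{Final remarks}\label{S5}

Some condition excluding isolated entries of $H$ is necessary. For $H=\diag(d,1,\dots,1)$ the nonreal eigenvalues are zeros of the Weyl function $-w_{11}+z/d+\hat\mu_N(z)$ of \cite{PW}, in which $\hat\mu_N$ is independent of $w_{11}$. Their fluctuations on the scale $N^{-1/2}$ therefore contain a multiple of $x_{11}$ as an independent summand.

That $N^{-1/2}$ is the natural scale is easy to check for $h_i=\pm1$, $\tr H=0$ and Gaussian $W$. In this case $N^{-1}\tr X^2\to0$, while $N^{-1}\sum|\lambda|^2\ge|\det W|^{2/N}\to e^{-1}$ in probability. Since $2\sum(\im\lambda)^2=\sum|\lambda|^2-\tr X^2$ and $\|X\|=\|W\|$, a positive fraction of the eigenvalues lies in $\cD$ when $\tau$ is small.

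The proof used only that $A(z)$ is diagonal, satisfies \eqref{A1} and \eqref{A2}, and is affine in $z$ with a bounded, real, invertible coefficient. These properties hold also for $A(z)=z-\ii H$ with $H$ regular and indefinite. Hence Theorem \ref{main} is valid for the complex symmetric matrices $W+\ii H$ as well, at all points $|z_j|\le1/\tau$.

Several questions are not settled here. Theorem \ref{main} compares ensembles with the same $H$. It does not show that the Gaussian process has a limit, nor that this limit is the AI$^\dagger$ process expected from \cite{HKKU}. Passing from bounded observables to correlation functions would require moment bounds for the number of eigenvalues in a disc of radius $N^{-1/2}$. Finally, the restriction to nonreal points is essential for the method. A real eigenvalue has a real unit eigenvector, for which $u^\top u=1$, so Proposition \ref{ETH} fails there.

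\end{document}
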